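# How many private signals does heterogeneity need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging dynamics with private signals can settle in a heterogeneous steady state, in which no two agents have the same outcome. We ask how many different signal values this takes when the network is given and the signals may be assigned freely. Consider a connected undirected network of maximum degree $\Delta$, whose agents weight their neighbours equally and place a common weight $\alpha$ on their signals. We prove that $O(\Delta)$ values suffice, for every number of agents and every $\alpha\in(0,1)$, and that this order is optimal. For strongly connected directed networks with bounded degree and edge weights bounded below, the number is again bounded independently of the population, but it can exceed $1/(16\alpha)$. For binary trees in which agents follow their parents, a bound uniform in $\alpha$ exists if and only if Lehmer's conjecture holds for real algebraic numbers.

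## 1 Introduction

Models of opinion formation, of games on networks and of recommender systems often let each agent move towards an average of its neighbours. On a fixed, strongly connected and aperiodic network this leads to consensus [1]. Disagreement can persist once agents also listen to private signals, as in the model of Friedkin and Johnsen [2].

Sikder [3] singled out the strongest form of disagreement, calling a steady state *heterogeneous* if every agent has an outcome of its own. That paper studies necessary conditions for heterogeneity and leaves sufficient ones open. It also remarks that two signal levels are often enough, because differences in network position do the rest. This suggests a quantitative question. With $N$ agents and $N$ signal values, heterogeneity is easy to obtain but explains little. Real populations draw on a few news sources, products or pay grades. Can a fixed number of values give every agent a distinct outcome, however large the network and however unfavourable its structure?

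Several lines of work come close to this question. The law of a typical opinion on large random networks is studied in [4], but such a law does not determine whether ties exist. Heterogeneous outcomes require the signals to break every symmetry of the network. The least number of colours that does so is the distinguishing number [5], which is at most $\Delta+1$ for a connected graph of maximum degree $\Delta$ [6, 7]. Breaking symmetry is not sufficient, since agents in different positions can still form equal averages. Walk counts separate all vertices of a dense random graph [8], but there the randomness is in the network. If vertices must be separated by their distances to $K$ colour classes [9], then $N\le(\text{diameter}+1)^K$, so no bound in terms of degree exists. Controllability is also too strong a requirement. It needs as many inputs as the largest eigenvalue multiplicity, which is proportional to $N$ on a complete binary tree. We know of no earlier bound on the number of signals that is independent of $N$.

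We first restate the question as a colouring problem for differences of rows of the influence matrix. Random walks then limit the number of such differences that are hard to separate. The colouring is built with the counting method of Rosenfeld [10] and Wanless and Wood [11], the Lovász local lemma [12], and the Erdős–Littlewood–Offord inequality [13]. After the results we give some applications. The proofs are in the Appendix.

The paper makes three contributions. First, for connected undirected networks with equal neighbour weights and a common signal weight, the worst-case number of signals is of order $\Delta$. Second, for strongly connected directed networks with bounded degree and weights bounded below, there is a bound independent of $N$, and it must depend on the signal weight. Third, on a simple directed tree, the existence of a uniform bound is equivalent to the real case of Lehmer's conjecture.

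## 2 Model and Definitions

Let $V$ be a set of $N\ge2$ agents with real states. We consider the stationary case of the model in [3]:

$$x(t+1)=(I-\Lambda)Ax(t)+\Lambda b. \tag{1}$$

Here $A$ is row stochastic, $\Lambda$ is diagonal with entries in $(0,1)$, and $b$ is the vector of private signals. From every initial state the dynamics converge to

$$x^*=Pb,\qquad P=(I-(I-\Lambda)A)^{-1}\Lambda .$$

### 2.1 The signal number

**Definition 1** (Heterogeneity [3]). A state $x$ is *heterogeneous* if $\mathcal H(x)=\min_{i\ne j}|x_i-x_j|>0$.

**Definition 2** (Signal number). The *signal number* $\sigma(A,\Lambda)$ is the least $K$ such that $x^*$ is heterogeneous for some $b$ with at most $K$ distinct entries.

**Definition 3** (Contrast and detection). The *contrast* of agents $i\neq j$ is the function $g(v)=P_{iv}-P_{jv}$. A colouring of $V$ *detects* a function if its sum over some colour class is non-zero.

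Suppose all agents of colour $c$ receive the signal $\beta_c$. Then $x_i^*-x_j^*$ is a linear form in $\beta$, and its coefficients are the class sums of the contrast. Hence $\sigma$ is the least number of colours in a colouring that detects all contrasts. Given such a colouring, every $\beta$ outside finitely many hyperplanes gives a heterogeneous steady state. Since $P$ is invertible, $\sigma\le N$.

In the language of [3], we attach each agent to one of $K$ ghost nodes. We ask that the absorption probabilities of a random walk determine where it started.

## 3 Signals, topology and heterogeneity

We state the main result for a class of steady-state equations that covers several models. Definition 3 applies to them with $P=(L+M)^{-1}\Gamma$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\mathcal G$ be a connected simple undirected graph with degrees $d_v\le\Delta$ and Laplacian $L$. Let $M=\operatorname{diag}(m_v)$ and $\Gamma=\operatorname{diag}(\gamma_v)$ have positive diagonal entries, with*

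$$\max_v m_v\le\Delta\,(1+\min_v m_v),\qquad \max_v\gamma_v\le\Delta\min_v\gamma_v .$$

*Then $V$ has a colouring with at most $C\Delta$ colours such that, for almost every assignment of signal values to the colours, the solution of $(L+M)x^*=\Gamma b$ is heterogeneous.*

**Corollary 1.** *Let $\mathcal G$ be as above, and let $A_{ij}=1/d_i$ when $i$ and $j$ are adjacent. Then $\sigma(A,\alpha I)\le C\Delta$ for every $\alpha\in(0,1)$. On the complete graph of degree $\Delta$, $\sigma(A,\alpha I)=\Delta+1$.*

Neither the network nor $\alpha$ is assumed to be generic. The colouring does have to be chosen with care. On a large complete binary tree, independent uniform colours will with high probability give two sibling leaves the same signal, and hence the same outcome.

### 3.1 Directed networks

When influence need not be reciprocated, the size of the population still plays no role.

**Theorem 2.** *For all $\Delta\ge1$, $\delta\in(0,1]$ and $\alpha\in(0,1)$ there is a constant $C(\Delta,\delta,\alpha)$ with the following property. Suppose that the graph of $A$ is strongly connected, that every non-zero entry of $A$ is at least $\delta$, and that each agent is linked, in either direction, to at most $\Delta$ others. Then $\sigma(A,\alpha I)\le C(\Delta,\delta,\alpha)$.*

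In contrast with Corollary 1, the dependence on $\alpha$ cannot be removed.

**Theorem 3.** *For every $\alpha\in(0,1/8]$ there is a network as in Theorem 2, with $\Delta=4$, $\delta=1/8$ and positive self-weights, for which $\sigma(A,\alpha I)>1/(16\alpha)$.*

The weights in Theorem 3 are tuned to $\alpha$. Without tuning, the question can become arithmetical. The *follower tree* $A_n$ is the complete binary tree of depth $n$ in which the root listens only to itself and every other agent listens only to its parent.

The Mahler measure of a polynomial $a\prod_k(X-z_k)$ is $|a|\prod_k\max(1,|z_k|)$. For algebraic $z$, let $\mathcal M(z)$ be the measure of its minimal polynomial over $\mathbb Z$. Lehmer's conjecture, which originates in [14], says that the values $\mathcal M(z)>1$ are bounded away from $1$.

**Theorem 4.** *If $\alpha\in(0,1)$ is algebraic, then*

$$\sup_n\sigma(A_n,\alpha I)\ge1+\frac{\log2}{\log\mathcal M(1-\alpha)}.$$

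*Moreover, $\sigma(A_n,\alpha I)$ is bounded over all $n$ and all $\alpha\in(0,1)$ if and only if $\inf\{\mathcal M(z):z\in(0,1)\text{ algebraic}\}>1$.*

Since $\mathcal M(z)=\mathcal M(-z)=\mathcal M(1/z)$, the last condition is Lehmer's conjecture for real numbers. If $1/(1-\alpha)$ is Lehmer's number $1.17628\ldots$, so that $\alpha\approx0.15$, deep follower trees need at least six signals. Theorem 4 is modelled on the equivalence between Lehmer's conjecture and uniform growth of linear groups, due to Breuillard and Varjú [15], and we use their counting bound.

### 3.2 Contrasts and random walks

There are about $N^2/2$ contrasts, and a single agent may lie in the support of all of them. The proof of Theorem 1 uses two features that make a contrast easy to detect. One is a large support, which makes exact cancellation unlikely. The other is that its values span many orders of magnitude, so that the class sums nearly reveal the colours of many agents.

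Contrasts with neither feature turn out to be local. After division by $\gamma_v$, the positive part of the contrast of $i$ and $j$ is subharmonic away from $i$. If it occupies few orders of magnitude, a random walk started in its support has a good chance of climbing to $i$ without leaving that support. A short walk cannot have a good chance of visiting many different agents, so each agent lies in few such supports. To obtain a bound linear in $\Delta$, we must also show that $j$ is cheap to locate once $i$ is known.

## 4 Examples and Applications

### 4.1 Linear quadratic games

Suppose agents on a connected graph of maximum degree $\Delta$ have best replies $x_i=b_i+\eta\sum_{j\sim i}x_j$, where $b_i$ is a private reward and $0<\eta<1/\Delta$. The Nash equilibrium satisfies the equation of Theorem 1 with $m_v=1/\eta-d_v$ and $\gamma_v=1/\eta$. Thus $C\Delta$ reward levels can make all equilibrium efforts distinct. The choice $M=\Gamma=I$ gives the same conclusion for the common form $x^*=(I+L)^{-1}b$ of the Friedkin–Johnsen equilibrium.

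### 4.2 Recommender systems

In the setting of Corollary 1, let each state be a probability vector of tastes over $K$ items. Let each user's signal be the unit vector of that user's current favourite. For $K=2$ this is the feedback model of [3].

Colour the users by items and take the corresponding steady state. If $\alpha>1/2$, each user gives weight more than $1/2$ to the assigned item. The state is therefore a locally stable fixed point of the feedback loop. By Corollary 1, a catalogue of $C\Delta$ items sustains such a state in which no two users have the same tastes.

## 5 Conclusion

On connected undirected networks with equal neighbour weights and a common signal weight, heterogeneity needs a number of signals that is controlled by the maximum degree alone. One-way influence, under the assumptions of Theorem 2, preserves the independence from population size, but weak signals may then have to be numerous.

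Our constant $C$ is very large, and we do not know whether $\Delta+1$ signals always suffice in Corollary 1. For fixed $\Delta$ and $\delta$, the proof of Theorem 2 gives $\exp(O(\alpha^{-1}\log(2/\alpha)))$, far above the lower bound of Theorem 3. We have also shown only that $\mathcal H(x^*)$ is positive, and have not estimated its size.

## Appendix

Logarithms are to base 2.

### A1: Keys and two standard tools

Let $g:V\to\mathbb R$ have support $S$. List a non-empty set $T\subseteq S$ in order of non-increasing $|g|$. We call $T$ a *key* of $g$ if, for every $v\in T$:

- **(K1)** the values of $|g|$ on $v$ and the later elements sum to at most $400|g(v)|$;
- **(K2)** the values of $|g|$ on the later elements of sign opposite to $g(v)$ sum to at most $|g(v)|/2$.

Whatever the palette, *at most $800^{|T|}$ colourings of a key have prescribed class sums.* Indeed, the class of the first element $v$ has a sum of modulus at least $|g(v)|/2$, while the moduli of all class sums total at most $400|g(v)|$. So $v$ has at most $800$ possible colours. We subtract its contribution and repeat. The same bound holds for every subset of $T$.

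We use the local lemma in the following form.

**(LL)** Consider finitely many events $B$, each determined by a set $\operatorname{var}B$ of independent variables. Give each variable $\xi$ a budget $\ell_\xi\in[0,1/2]$, and put

$$\nu(B)=\mathbb P(B)\exp\Big(2\sum_{\xi\in\operatorname{var}B}\ell_\xi\Big).$$

If the *load* $\sum_{B:\,\xi\in\operatorname{var}B}\nu(B)$ is at most $\ell_\xi$ for every $\xi$, then with positive probability no event occurs.

This follows from the general local lemma [12, Lemma 5.1.1], since $1-y\ge e^{-2y}$ on $[0,1/2]$.

We also use Erdős's inequality [13]. The sum of a uniformly random subset of $n$ non-zero reals equals any given number with probability at most $n^{-1/2}$.

### A2: A colouring lemma

**Lemma 1.** *Let $a\ge0$ and $D\ge1$. Consider a finite family of functions on $V$, each with support $S$ and a chosen key $T$. Suppose that for all $v\in V$ and all integers $s,r\ge1$, at most $s^aD^r$ members satisfy*

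$$v\in S,\qquad |S|\le s,\qquad |T|\le r .$$

*Then some colouring with at most $C_aD$ colours detects every member, where $C_a$ depends only on $a$.*

*Proof.* Let $J$ be the least multiple of $4$ with $K=J^4\ge C'D$, where $C'$ is large in terms of $a$. We use at most $2K\le32C'D$ colours. For a member $g$, write $s=|S|$ and $r=|T|$.

Call $g$ *wide* if $s>\max(2^{10r},2^{J^2})$, and *narrow* otherwise. For narrow $g$ we define a number $\omega(g)\ge1$ that bounds the number of colourings of any subset of $T$ with prescribed class sums.

- If $s\le2^{10r}$, put $\omega(g)=800^r$.
- Otherwise $2^{10r}<s\le2^{J^2}$. Replace $T$ by $\lceil\log s\rceil\le J^2$ elements of $S$ of one sign, and let $r$ now denote this size. The colours used on such a set are exactly those with non-zero sum, so we can take $\omega(g)=K^{r/2}$. Here $s\le2^r$, and the original key had size below $r/10$.

Every narrow member now has $s\le2^{10r}$. For each $v$ and $r$,

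$$\sum_{\substack{g\text{ narrow}\\ v\in S,\ |T|=r}}\omega(g)\le(800\cdot2^{10a}D)^r+(2^aD^{1/10}K^{1/2})^r\le(K/100)^r. \tag{2}$$

For $t\ge0$ put $s_t=2^{2^tJ^2}$. A wide member has *rank* $t$ if $s_t<s\le s_t^2$. The number of members of rank $t$ whose support contains a given agent is at most $s_t^{2a}D^{(\log s_t)/5}\le s_t^{\log K}$.

**Step 1: reserving a sparse set.** For each $v$ and each $t$ with $s_t<N$, take an independent variable $\xi_t(v)\in\{0,1,\dots,J\}$ in which each non-zero value has probability $q_t=s_t^{-1/2}$. Let $Z$ be the set of agents with some non-zero variable. We claim that the following can hold together.

(a) For each member of rank $t$ and each $1\le l\le J$, at least $\sqrt{s_t}/2$ elements of $S$ have $\xi_t=l$.

(b) For each member of rank $t$, fewer than $J/4$ elements of $S$ have $\xi_{t'}\ne0$ for some $t'\ge t+3$.

(c) Each narrow member with $r\le J$ has $|S\cap Z|\le1$.

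(d) Each narrow member with $r>J$ has $|T\cap Z|\le r/\log K$.

Apply (LL) with budget $q_t/100$ for $\xi_t(v)$. By Chernoff's bound, a failure of (a) has probability at most $e^{-q_ts/8}$, so it has $\nu\le e^{-\sqrt{s_t}/10}$. These events put a load of at most $Js_t^{\log K}e^{-\sqrt{s_t}/10}\le q_t/200$ on $\xi_t(v)$.

Each condition in (b)–(d) forbids, for some $k$, $Y$ and $\tau$, that $k$ elements of $Y$ have non-zero variables of index at least $\tau$. Introduce one event for each choice of the $k$ elements and one such index for each, namely that these $k$ variables are all non-zero. Its value of $\nu$ is at most the product of the corresponding numbers $2Jq_{t'}$. Since $\sum_{t'\ge\tau}q_{t'}\le2q_\tau$, these events put on $\xi_t(v)$ a load of at most

$$2Jq_t\sum_{\text{conditions with }v\in Y}\binom{|Y|}{k-1}(4Jq_\tau)^{k-1}.$$

We have $q_{t'+3}=s_{t'}^{-4}$, and in (d) we have $k-1\ge r/(2\log K)$. The contributions of (b), (c) and (d) to the last sum are therefore at most

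$$\sum_{t'\ge0}s_{t'}^{\log K+1-J/4},\qquad K^J2^{10J}\cdot4Jq_0,\qquad\sum_{r>J}(2K)^r(4Jq_0)^{r/(2\log K)} .$$

As $q_0=2^{-J^2/2}$ and $K=J^4$, each is $o(1/J)$. So this load is also at most $q_t/200$, which proves the claim. Fix variables satisfying (a)–(d).

**Step 2: wide members.** Give each agent three registers, numbered $0,1,2$ and initially blank. At stage $t=0,1,\dots$, every agent with $\xi_t(v)=l\ne0$ overwrites register $t\bmod3$ with $(l,+)$ or $(l,-)$. For a member of rank $t$, let $\Sigma_l$ be its sum over the agents whose register $t\bmod 3$ reads $(l,+)$.

Fix the earlier stages, and choose the signs of stage $t$ independently and fairly. Then $\Sigma_1,\dots,\Sigma_J$ are independent. By (a) and Erdős's inequality, each vanishes with probability at most $2s_t^{-1/4}$. So at least $J/2$ of them vanish with probability at most

$$2^J(2s_t^{-1/4})^{J/2}\le s_t^{-J/10}.$$

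With budgets $s_t^{-2}$, the loads are at most $e^2s_t^{\log K-J/10}\le s_t^{-2}$. By (LL), we can fix the signs so that every member of rank $t$ has more than $J/2$ non-zero sums.

By (b), later stages overwrite this register at fewer than $J/4$ elements of $S$. Each such element affects at most two of the final sums, so some $\Sigma_l$ remains non-zero. Colour each agent of $Z$ by its final triple of registers, using at most $(2J+1)^3\le K$ colours. Each $\Sigma_l$ is a sum over a union of these colour classes, so every wide member is detected.

**Step 3: narrow members.** We colour $V\setminus Z$ with $K$ new colours, following [10, 11]. A member with $|S\cap Z|=1$ is already detected. For each remaining narrow member, (c) and (d) show that $T'=T\setminus Z$ has at least $r-r/\log K$ elements.

Call a colouring of $U\subseteq V\setminus Z$ *good* if it detects $g|_{V\setminus Z}$ for every remaining member with $S\setminus Z\subseteq U$. Let $n(U)$ be the number of good colourings, so $n(\emptyset)=1$. We prove by induction on $|U|$ that

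$$n(U)\ge\tfrac K2\,n(U\setminus v)\qquad\text{for all }v\in U .$$

There are $Kn(U\setminus v)$ extensions to $U$ of good colourings of $U\setminus v$. An extension that is not good fails for some $g$ with $v\in S\setminus Z\subseteq U$. Its restriction to $U\setminus(T'\cup\{v\})$ is good. By induction there are at most $(2/K)^{|T'\setminus v|}n(U\setminus v)$ such restrictions.

Given the restriction, and the colour of $v$ if $v\notin T'$, the failure prescribes all class sums on $T'$. The number of extensions that fail for $g$ is thus at most

$$K\omega(g)(2/K)^{|T'|}\,n(U\setminus v)\le K\omega(g)(4/K)^r\,n(U\setminus v).$$

By (2), the fraction of extensions that fail is at most $\sum_{r\ge1}25^{-r}<1/2$. This completes the induction, and so $n(V\setminus Z)>0$. ∎

### A3: Proof of Theorem 1 and Corollary 1

We verify the hypothesis of Lemma 1 with an absolute constant $a$ and with $D=300^3\Delta$. By enlarging $\Delta$ and rescaling $\Gamma$, we may assume $\Delta\ge4$ and $1\le\gamma_v\le\Delta$. Put $\kappa=\min_v m_v$ and $R=4\Delta(1+\kappa)$, so that $d_v+m_v\le R/2$.

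For an ordered pair $i\neq j$, let $h=(L+M)^{-1}(e_i-e_j)$. By symmetry of $L+M$, the contrast is $g(v)=\gamma_vh(v)$. Write $h^\pm=\max(\pm h,0)$ and $S^\pm=\{\pm h>0\}$, and put

$$\phi^+(w)=\sum_{u\sim w}h^+(u)+\mathbf 1_{w=i},\qquad\phi^-(w)=\sum_{u\sim w}h^-(u)+\mathbf 1_{w=j}.$$

Then

$$(d_w+m_w)h(w)=\phi^+(w)-\phi^-(w). \tag{3}$$

Summing gives $\sum_w m_wh(w)=0$, so both $S^+$ and $S^-$ are non-empty. Define

$$\theta=\max_w\min(\phi^+(w),\phi^-(w)),$$

and let $w^*$ attain the maximum. Some vertex outside $S^+$ is adjacent to $S^+$, and there $\phi^-\ge\phi^+>0$. Hence $\theta>0$.

Let $H^\pm=\{\pm h>2\theta\}$. Let $B^+$ consist of $i$, the set $H^+$ and all neighbours of $H^+$. Define $B^-$ likewise from $j$ and $H^-$. For $k\in\mathbb Z$, *layer* $k$ is the set $\{R^k\le|h|<R^{k+1}\}$.

Fix $s\ge2$ and consider pairs with $|S|\le s$. Let $p(u,y)$ be the probability that simple random walk from $u$ reaches $y$ without leaving whichever of $S^\pm$ contains $u$. Let $\pi(u,y)$ be the probability that $y$ is among the first $s$ distinct vertices visited from $u$. Then $p\le\pi$ and $\sum_y\pi(u,y)\le s$, and $\pi$ does not depend on the pair. This gives our counting rule:

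> Given $u$, a vertex $y$ known to satisfy $p(u,y)\ge\eta$ has at most $s/\eta$ possible values.

We record five facts. Facts 1–4 also hold with $h,i,S^+,H^+,B^+$ replaced by $-h,j,S^-,H^-,B^-$.

**Fact 1.** *At $v\in S^+\setminus\{i\}$, the average of $h^+$ over the neighbours is at least $(1+\kappa/\Delta)h(v)$.*

This is immediate from (3). Hence $h^+$ along the walk is a submartingale until the walk hits $i$ or leaves $S^+$. Also, the *ascending path* from $v$, which always moves to a neighbour with largest $h$, increases strictly until it reaches $i$. In particular $h$ is largest at $i$, and $i\in S^+$.

**Fact 2.** *If $u\in H^+$ and $w\sim u$, then $h(u)/R\le h(w)\le Rh(u)$. In particular $B^+\subseteq S^+$.*

Since $\phi^+(w)\ge h(u)>2\theta$, we have $\phi^-(w)\le\theta<h(u)/2$. Now (3) gives the lower bound. If $h(w)>h(u)$, then $w\in H^+$, and exchanging $u$ and $w$ gives the upper bound.

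**Fact 3.** *For $u,y\in S^+$ we have $p(y,u)\ge d_u\,p(u,y)/(2s^2d_y)$.*

Let $G(u,y)$ be the expected number of visits to $y$ from $u$ before leaving $S^+$. Reversibility gives

$$d_u\,p(u,y)\le d_uG(u,y)=d_yG(y,u)=d_y\,p(y,u)\,G(u,u).$$

Now $G(u,u)$ is $d_u$ times the effective resistance from $u$ to $V\setminus S^+$ [16, Chapter 2], so it is at most $d_us$. If $d_u\ge2s$, the walk leaves $S^+$ at once with probability at least $1/2$, so $G(u,u)\le2$. In either case $G(u,u)\le2s^2$.

**Fact 4.** *From $v\in S^+$, the walk reaches $\{h\ge Rh(v)\}\cup\{i\}$ within $S^+$ with probability at least $\Delta^{-5}$. If the layer of $v$ contains $n$ vertices of $S^+\setminus\{i\}$, the walk reaches a higher layer or $i$ within $S^+$ with probability at least $\Delta^{-\min(n,5)}$.*

Let $v\ne i$ and $\Omega=\{h\ge4\Delta^2h(v)\}\cup\{i\}$. Stop the walk when it is first adjacent to $\Omega$ or outside $S^+$. It has not yet entered $\Omega$, so by optional stopping it is still in $S^+$ with probability at least $1/(4\Delta^2)$. It then steps into $\Omega$, and takes one ascending step unless it is at $i$, with probability at least $\Delta^{-2}$. As $4\Delta^2(1+\kappa/\Delta)\ge R$, this proves the first statement. Following the ascending path gives the alternative bound $\Delta^{-n}$.

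**Fact 5.** *A subset of $S$ with at most $100$ vertices in each layer satisfies (K1).*

If $v$ is in layer $k$, then later elements lie in layers at most $k+1$. Layers $k-1,k,k+1$ contribute at most $300|g(v)|$. The lower layers contribute at most $100\Delta|g(v)|/(R-1)\le100|g(v)|$.

We now give each ordered pair a key $T$. For fixed $v$, we count the pairs with $v\in S^+$, $|S|\le s$ and $|T|\le r$. Bounds from successive layers are multiplied using the strong Markov property.

**Case 1: one of $B^\pm$ has at least $100$ vertices.** Let $n_k^\pm$ be the number of vertices of $B^\pm$ in layer $k$, and put

$$\rho=\max_\pm\sum_k\min(n_k^\pm,100)\ge100 .$$

On a side attaining the maximum, form $T_1$ by taking $\min(n_k^\pm,100)$ vertices of $B^\pm$ from each layer. On that side $H^\pm$ is non-empty, so Facts 1 and 2 give $|g|>2\theta/R$ on $T_1$.

Call layer $k$ *low* if $R^{k+1}\le\theta R^{-3}$. Form $T_0$ by taking five vertices of $S^+\setminus\{i\}$ from each low layer, or all of them if there are fewer. The total of $|g|$ on $T_0$ is at most $6\Delta\theta R^{-3}\le\theta/R$. Hence $T=T_0\cup T_1$ satisfies (K2). By Fact 5 it is a key, and its size is $|T_0|+\rho$.

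We claim that

$$p(u,i)\ge p_0:=(300\Delta^{0.15})^{-\rho}\qquad\text{for all }u\in H^+, \tag{4}$$

and likewise for $H^-$ and $j$. At most $3\rho/100$ layers $k$ have $\max(n^+_{k-1},n^+_k,n^+_{k+1})\ge100$. Each of these is passed with probability at least $\Delta^{-5}$, by Fact 4. In any other layer, vertices of $H^+$ have degree below $300$, by Fact 2. The walk follows the ascending path through such a layer with probability at least $300^{-n_k^+}$. This proves (4).

Let $u=i$ if $w^*=i$. Otherwise let $u$ be a neighbour of $w^*$ with $h(u)\ge\theta/\Delta$. Choose $u'\in S^-$ in the same way for $-h$ and $j$. Then $u'$ is at distance $1$ or $2$ from $u$.

Above the low layers we have $h>\theta R^{-4}$, so five further uses of Fact 4 lead to $H^+\cup\{i\}$. From $u$ or $u'$, one use is enough. Together with (4) and Fact 3, this gives

$$p(v,i)\ge\Delta^{-|T_0|-25}p_0,\qquad p(i,u)\ge\frac{\Delta^{-6}p_0}{2s^2},\qquad p(u',j)\ge\Delta^{-5}p_0 .$$

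Fix $\rho$ and $|T_0|$, which can be done in at most $s^2$ ways. Then choose $i,u,u',j$ in turn, with at most $\Delta^2$ choices for $u'$. By the counting rule, the number of pairs obtained is at most

$$2s^5\Delta^{|T_0|+38}p_0^{-3}\le2s^5(300^3\Delta)^r,$$

because $38+0.45\rho\le\rho$.

**Case 2: both $B^+$ and $B^-$ have fewer than $100$ vertices.** Let $T$ consist of $i$ and five vertices of $S^+\setminus\{i\}$ from each layer, or all of them if there are fewer. This is a key by Fact 5. By Fact 4, $p(v,i)\ge\Delta^{1-|T|}$, so $i$ has at most $s\Delta^{r-1}$ possible values. It remains to show that, given $i$, there are at most $\Delta s^{O(1)}$ possible values of $j$. All implied constants are absolute.

Let $E(y)$ be the set of endpoints of paths from $y$, of length at most $100$, whose vertices other than the last have degree below $100$. This set depends only on the graph, and $|E(y)|=O(1)$. Vertices of $H^\pm$ have degree below $100$. The ascending paths therefore show that

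$$B^+\subseteq E(i),\qquad j\in E(y)\ \text{ for every }y\in H^-\cup\{j\}. \tag{5}$$

We need one more fact, which again holds for both signs.

**Fact 6.** *If $h(u)\ge\eta\theta$ with $0<\eta\le1$, then some $y\in B^+$ has $h(y)\ge\eta\theta/100$ and $p(u,y)\ge\eta/200$.*

If $u\in B^+$, take $y=u$. Otherwise stop the walk when it enters $B^+$ or leaves $S^+$. It cannot stop in $H^+$, so it stops where $h\le2\theta$. By optional stopping, some $y\in B^+$ satisfies $h(y)\,\mathbb P(\text{stop at }y)\ge\eta\theta/100$. Both bounds follow.

*Crossing to $S^-$.* Call $u'$ *admissible* if $u'=j$ or $-h(u')\ge\theta/(100s^2)$. We find an admissible $u'$ that has at most $\Delta s^{O(1)}$ possible values. If $w^*=i$, some neighbour of $i$ is admissible, and we take it.

Otherwise $w^*$ has a neighbour $u$ with $h(u)\ge\theta/s$. Take $y$ from Fact 6. Put $y_1=y$ if $d_y\ge2s$, and $y_1=u$ otherwise. In the second case, Fact 3 gives $p(y,u)\ge1/(800s^4)$. By (5), $y_1$ therefore has $s^{O(1)}$ possible values.

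At least a fraction $1/(2s)$ of the neighbours $w$ of $y_1$ satisfy $\phi^-(w)\ge\theta/(100s)$. Indeed, if $d_{y_1}\ge2s$, then at least half of them lie outside $S^+$, where $\phi^-(w)\ge\phi^+(w)\ge h(y_1)$. If $d_{y_1}<2s$, then $y_1=u$ and $w^*$ is such a neighbour.

Each such $w$ lies in the closed neighbourhood of an admissible vertex, and there are at most $s$ admissible vertices. So the closed neighbourhood of some admissible $u'$ contains at least a fraction $1/(2s^2)$ of the neighbours of $y_1$. By double counting, at most $2s^2(\Delta+1)$ vertices of the graph have this property. This gives the required $u'$.

*Reaching $j$.* Suppose $u'\ne j$. Fact 6 gives $y'\in B^-$ with $-h(y')\ge\theta/(10^4s^2)$, and $y'$ has $s^{O(1)}$ possible values given $u'$. If $y'\in H^-\cup\{j\}$, we are done by (5). Otherwise $y'$ has a neighbour $w'\in H^-$, and by (5) it suffices to count the values of $w'$.

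Let $U$ be the set of vertices $u$ such that $\pi(y,u)\ge d_u/(10^7s^5\Delta)$ for some $y\in E(i)$. This set depends only on the graph, $i$ and $s$. Its neighbourhood satisfies

$$|\mathcal N(U)|\le\sum_{u\in U}d_u\le\Delta s^{O(1)}.$$

By Facts 6 and 3, $U$ contains every vertex with $h\ge\theta/(10^4s^3)$. A neighbour $w$ of $y'$ with $h(w)=0$ has $\phi^+(w)=\phi^-(w)\ge\theta/(10^4s^2)$, and so lies in $\mathcal N(U)$. Thus $y'$ has at most $s$ neighbours outside $\mathcal N(U)$. Either $w'\in\mathcal N(U)$, or $w'$ has at most $s$ possible values given $y'$. In total, $w'$ has at most $\Delta s^{O(1)}$ possible values. This completes Case 2.

Finally, give each unordered pair the larger of its two keys. A vertex of its support lies in $S^+$ for one of the two orderings. Since $s\ge2$, constant factors can be absorbed into $s^a$. Lemma 1 now gives a colouring with $O(\Delta)$ colours that detects every contrast, which proves Theorem 1. ∎

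For Corollary 1, the steady state of (1) solves $(L+M)x^*=\Gamma b$ with $m_v=\gamma_v=\alpha d_v/(1-\alpha)$, so Theorem 1 applies. On the complete graph, two agents with equal signals have equal outcomes by symmetry. Hence $\sigma=N=\Delta+1$. ∎

### A4: Proof of Theorems 2 and 3

*Proof of Theorem 2.* Put $z=1-\alpha$. After division by $\alpha$, the contrast of $i$ and $j$ satisfies

$$g(w)=z\sum_ug(u)A_{uw}+\mathbf 1_{w=i}-\mathbf 1_{w=j}. \tag{6}$$

It is non-zero and sums to zero, so both sets $S^\pm=\{\pm g>0\}$ are non-empty. Choose the sign on which $|g|$ meets more of the intervals $[2^k,2^{k+1})$, and take one vertex of that sign for each interval met. This is a key. Let $r$ be its size.

Put $\Theta=1/(z\delta)$ and list the distinct positive values of $g$ in decreasing order. Whenever two consecutive values have ratio above $\Theta$, multiply the smaller one and all later values by a common factor, so that the ratio becomes $\Theta$. Let $f$ be the resulting function, extended by zero outside $S^+$. On $S^+$ we have $\max f/\min f\le(2\Theta)^r$. We claim that

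$$f(w)\le z\sum_uf(u)A_{uw}\qquad\text{for all }w\ne i. \tag{7}$$

We may assume $w\in S^+$. If some $u$ with $A_{uw}>0$ lies above $w$ across a shortened gap, then $f(u)\ge\Theta f(w)$, and this term alone suffices. Otherwise every $u\in S^+$ with $A_{uw}>0$ was multiplied by at least the same factor as $w$, and (7) follows from (6).

Measure distances in the underlying undirected graph. Let $\mu_k$ be the sum of $f$ over vertices at distance at least $k$ from $i$. By (7), $\mu_{k+1}\le z\mu_k$ for all $k\ge0$. As $\mu_0=f(i)+\mu_1$, we get $0<\mu_0\le f(i)/\alpha$. A vertex of $S^+$ at distance $k$ from $i$ therefore forces $(2\Theta)^{-r}\le z^k/\alpha$. Hence $k\le cr$, where

$$c=\frac{\log(2\Theta/\alpha)}{\log(1/z)}.$$

Likewise $S^-$ lies within distance $cr$ of $j$.

By strong connectivity, $A_{uw}>0$ for some $u\in S^+$ and $w\notin S^+$. By (6), either $w=j$ or $w$ is linked to $S^-$. So $i$ and $j$ are both within distance $3cr+2$ of every vertex of the support. Lemma 1 applies with $a=0$ and $D=(\Delta+1)^{6c+4}$. ∎

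*Proof of Theorem 3.* Let $n=\lfloor1/(4\alpha)\rfloor\ge2$. Take two complete binary trees of depth $n$ that share their root $o$ and their leaves. In the first tree, an agent at depth $k\ge1$ gives weight $\alpha(n+k-1)/(1-\alpha)\in[1/8,4/7]$ to its parent and the rest to itself. In the second tree, every non-leaf agent, including $o$, gives weight $1/3$ to itself and to each child. This network has the stated properties.

At depth $k\ge1$ of the first tree, the steady-state equation reads

$$(n+k)x^*_v=b_v+(n+k-1)x^*_{\text{parent}}.$$

For a leaf $v$, it follows that $2nx_v^*-nx_o^*$ is the sum of the $n$ signals on its path below the root. With $K$ signal values, the number of such sums is at most $\binom{n+K}{K}\le5^K(5/4)^n$. If $K\le n/4$, this is less than the number $2^n$ of leaves. Heterogeneity therefore requires $4K\ge n+1>1/(4\alpha)$. ∎

### A5: Proof of Theorem 4

Put $z=1-\alpha$. An agent at depth $k$, with path $v=v_0,v_1,\dots,v_k=o$ to the root, has

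$$x_v^*=\alpha\sum_{l<k}z^lb_{v_l}+z^kb_o. \tag{8}$$

**Lower bound.** Let $\nu_n$ be the number of distinct subset sums of $1,z,\dots,z^{n-1}$. For algebraic $z$ we have $\lim_n\nu_n^{1/n}\le\mathcal M(z)$ [15, equation (1.6)]. With $K$ signal values, the outcome of a leaf is determined by $K-1$ such subset sums. So heterogeneity requires $2^n\le\nu_n^{K-1}$. Letting $n\to\infty$ gives the stated inequality, and with it the "only if" direction.

**Upper bound.** Suppose $\mathcal M(z)\ge\mu>1$ for all algebraic $z\in(0,1)$. Put $\vartheta(t)=\sum_{m\in\mathbb Z}e^{-t^2m^2}$. We first show, by a standard estimate for Gaussian sums over lattices, that for all $z\in(0,1)$, $k\ge1$ and $y\in\mathbb R$,

$$\sum_{\substack{c\in\mathbb Z^k\\ \sum_{l<k}c_lz^l=y}}e^{-\|c\|^2}\le\vartheta(\mu)^k. \tag{9}$$

This is clear if the sum has at most one term. Otherwise $z$ is algebraic. Identify vectors with polynomials, and let $Q$ be the minimal polynomial of $z$ over $\mathbb Z$. By Gauss's lemma, the sum runs over a coset of the lattice with basis $Q,XQ,\dots,X^{k-1-\deg Q}Q$.

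Each Gram–Schmidt vector of this basis is $Q$ times a monic real polynomial, so its Mahler measure is at least $\mu$. By Landau's inequality, the Euclidean norm of a polynomial's coefficients is at least its Mahler measure. Hence each of these vectors has length at least $\mu$. Poisson summation gives $\sum_me^{-t^2(m+u)^2}\le\vartheta(t)$ for every real $u$. Summing over the basis coefficients one at a time, starting with the first, proves (9).

Choose $J$ with $\vartheta_J=\sum_{|m|\le J}e^{-m^2}>\vartheta(\mu)$. Then choose an integer $d$ with $(\vartheta(\mu)/\vartheta_J)^d\le10^{-3}$. Both depend only on $\mu$. Give the root a colour of its own, which by (8) separates agents of different depths. Colour every other agent independently by a vector of $d$ independent integers, each equal to $m\in[-J,J]$ with probability $e^{-m^2}/\vartheta_J$.

Consider two agents of equal depth whose nearest common ancestor is $k$ levels above them. If their contrast is not detected, then in each of the $d$ coordinates the sums $\sum_{l<k}c_lz^l$ along their two paths agree. By (9), this has probability at most $10^{-3k}$. The event depends on the colours of $2k$ agents, and each agent is involved in at most $4^k$ such events.

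With budgets $1/2$, every load is at most $\sum_{k\ge1}(4e^2/1000)^k<1/2$. By (LL), $\sigma(A_n,\alpha I)\le(2J+1)^d+1$ for all $n$ and $\alpha$. ∎
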